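# Contrast Acts as Overlap: Schwarz Methods That Converge Faster as the Coefficient Contrast Grows

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Dirichlet–Neumann algorithm is known to gain from a large jump of the diffusion coefficient across the subdomain interface. We show that with overlapping subdomains such a gain needs neither a jump nor an aligned interface. Let the coefficient be $e^{2\sigma g}$, where $g$ is a Morse function on a convex polytope. Fix the subdomains and let $h\sigma$ be small. Then a two-level Schwarz method with one coarse function for each interior local maximum of $g$ has convergence factor at most $e^{-(D_g-\eta)\sigma}$, for every $\eta>0$ and large $\sigma$. Here $D_g>0$ is the width of the overlap in the metric $|\nabla g|\,ds$. The exponent is exact for the continuous problem when $g$ has no interior maximum, and no coarse function can be spared when the subdomains are small. We also prove a nonasymptotic bound, with a nonoptimal exponent, for coefficients that are smooth on convex cells and jump arbitrarily between them. Finally, we treat coefficients with arbitrary constant values on the cells of a coarse mesh in two or three dimensions, using vertex and face constraints. There, each jump of ratio $\epsilon$ on the cheapest chain of cells across the overlap contributes a factor $C\sqrt\epsilon\,(1+\log(H/h))$.

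**Keywords:** Diffusion problem, High contrast coefficients, Finite elements, Domain decomposition, Agmon metric.

## 1 Introduction

Most of the theory of domain decomposition for high contrast diffusion aims at bounds that do not depend on the contrast. Such bounds are available for quasi-monotone jumps [7], for multiscale coarse spaces [13] and for spectral coarse spaces [10, 23]. With spectral coarse spaces one can also reach any prescribed convergence factor by adding coarse functions [24].

Na and Xu [21] asked whether a high contrast can give something better than robustness. Related effects had been found for Robin methods by Gander and Dubois [11] and by Liu and Xu [18]. For a planar checkerboard with coefficient ratio $\epsilon$, it is shown in [21] that the Dirichlet–Neumann preconditioner has condition number at most $1+C\epsilon(1+\log(H/h))^2$. Liang, Ma, Wu and Xu [17] recently extended this bound to arbitrary red-black arrangements of square cells.

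All of these gains rest on a gap between two classes of coefficient values, with the subdomain interface placed on that gap. They say nothing about a continuous coefficient, such as a smooth log-normal permeability, or about many values without a gap.

In this paper we show that the gain is an instance of a general principle: *the overlap of a Schwarz method should be measured in the metric $|\nabla\log\sqrt\nu|\,ds$, where $\nu$ is the coefficient.* Increasing the contrast then has the same effect as widening the overlap. We prove this in three settings.

1. **Smooth coefficients.** Let $\nu=e^{2\sigma g}$ with $g$ a Morse function on a convex polytope, let the subdomains be fixed, and let $h\sigma$ be small. With one coarse function per interior local maximum, the convergence factor decays like a power of the contrast, with the explicit exponent $D_g$ (Theorem 3.5). The coarse dimension does not depend on the subdomains, and no eigenproblem is solved. The exponent is exact for the continuous problem without interior maxima (Theorem 3.7). The coarse dimension is minimal for small subdomains (Theorem 3.8).

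2. **Piecewise smooth coefficients on convex cells.** On meshes that resolve the variation within the cells, we obtain a nonasymptotic bound of the same type. Its constants do not depend on the jumps or on the numbers of cells and subdomains, for a given number of colours (Theorem 4.2).

3. **Piecewise constant coefficients with arbitrary values, $d=2,3$.** The gains of successive jumps multiply (Theorem 4.4). This recovers the order $\epsilon(1+\log(H/h))^2$ on the planar checkerboard, and it gives acceleration for independent log-normal values.

Several ingredients come from elsewhere. Exponential weights go back to Agmon [2] and to Combes and Thomas [5]. The correspondence between local maxima and slow modes is basic in the theory of the Witten Laplacian [14, 26], and our lower bound is modelled on tunnelling estimates [22]. Constrained local solves are used in BDDC [6] and in localized orthogonal decomposition [19], and computing coarse functions by Schwarz sweeps follows [15].

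Fast Schwarz convergence is known for singularly perturbed advection-diffusion equations [20] and has been used for Schrödinger operators with large potentials [3]. Aggregation methods for Markov chains gain from weak coupling in a related way [8, 16]. We know of no earlier result that determines the contrast exponent of a Schwarz method, or that attains it with a minimal coarse space.

Section 2 states the problem and the algorithm. Section 3 derives an identity for the error operator and treats smooth coefficients. Section 4 treats discontinuous coefficients, and Section 5 gives examples.

## 2 Model problem and domain decomposition algorithm

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polyhedral domain. We consider
$$-\nabla\cdot(\nu\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$
where $0<\nu_{\min}\le\nu\le\nu_{\max}<\infty$. Let $V\subset H^1_0(\Omega)$ be the P1 space on a shape regular, quasi-uniform simplicial mesh with largest element diameter $h$. Its nodal basis is $\{\varphi_p\}$ and its interpolation operator is $I_h$. Put
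$$a(u,v)=\int_\Omega\nu\nabla u\cdot\nabla v,\qquad \|u\|_a^2=a(u,u).$$
Operator norms, adjoints and orthogonal projections refer to $a$ unless stated otherwise. Generic constants $c,C>0$ may depend on $d$ and the mesh regularity, and further dependence is stated where it occurs.

Each subdomain is the interior of a union of closed elements. We colour the subdomains with $J\ge2$ colours so that those of one colour have disjoint closures. Let $\Omega_j$ be the union of the subdomains of colour $j$. Let $\Omega_j^c$ be the union of the closed elements outside $\Omega_j$, which we assume is nonempty, and set
$$V_j=\{v\in V:\ v=0\text{ on }\Omega_j^c\}.$$

The method uses $k$ locally supported linear functionals $l_1,\dots,l_k$, specified in each theorem. Define
$$W=\{v\in V:\ l_1(v)=\dots=l_k(v)=0\},\qquad W_j=W\cap V_j .$$
Let $P_j$ be the orthogonal projection of $V$ onto $W_j$, and put
$$E=(I-P_J)\cdots(I-P_1),\qquad \rho=\|E|_W\| .$$
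For an integer $n\ge1$, the coarse space is
$$V_0=E^nZ,\qquad Z=\operatorname{span}\Big\{\sum_p l_i(\varphi_p)\varphi_p:\ 1\le i\le k\Big\}.$$
It has dimension at most $k$ and is computed once, by $n$ sweeps of local solves. Its orthogonal projection is denoted by $P_0$.

**Algorithm 2.1 (Two-level multiplicative Schwarz algorithm).** Given $u\in V$, repeat the following steps.

**Step 1.** For $j=1,\dots,J$, find $w\in W_j$ with $a(w,v)=(f,v)-a(u,v)$ for all $v\in W_j$, and replace $u$ by $u+w$.

**Step 2.** Do the same with $V_0$ in place of $W_j$.

The subdomain problems of one colour are independent, provided that no constraint involves two of them. For $k=0$ this is the classical Schwarz method. The operator $E$ and the number $\rho$ also make sense for $V=H^1_0(\Omega)$, which we call the continuous problem.

We now define the width of the overlap. For nonempty subsets $X_1,\dots,X_J$ of a pseudometric space, their *width* is
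$$D=\inf\Big\{\sum_{j=2}^J\operatorname{dist}(x_{j-1},x_j):\ x_j\in X_j\Big\}.\tag{2.1}$$
For a bounded, piecewise continuous density $m\ge0$, let the distance be the infimum of $\int_\gamma m\,ds$ over polygonal paths $\gamma$ in $\overline\Omega$. We write $D(m)$ for the width of $\Omega_1^c,\dots,\Omega_J^c$ in this distance. For $J=2$ and $m=1$ it is the usual overlap.

We say that the subdomains *overlap* if $\bigcap_j\Omega_j^c=\emptyset$. By compactness, every path meeting all the $\Omega_j^c$ then has diameter at least some $\delta>0$. Consequently,
$$\text{such a path has length at least $\delta/2$ outside any balls of total diameter $\delta/2$.}\tag{2.2}$$
In particular, $D(m)>0$ if $m$ is continuous and has finitely many zeros.

## 3 Influence of the contrast on convergence rates

We begin with four lemmas. The first reduces the analysis of the algorithm to an estimate of $\rho$.

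**Lemma 3.1.** *The error operator of Algorithm 2.1 satisfies*
$$\|(I-P_0)E\|\le\rho+\Theta\rho^n,\qquad \Theta=C\,h^{-1}\operatorname{diam}(\Omega)\,(\nu_{\max}/\nu_{\min})^{1/2}.$$
*If $0<\rho<1$ and $n\ge1+\log\Theta/\log(1/\rho)$, the convergence factor is therefore at most $2\rho$.*

*Proof.* The space $Z$ is the complement of $W$ in the Euclidean inner product of nodal values. Let $\Pi$ be the Euclidean projection onto $Z$. The inverse and Friedrichs inequalities give $\|I-\Pi\|\le\Theta$.

Write $u=w+y$ with $w\in W$ and $y\perp W$. Then $\|Ew\|_a\le\rho\|w\|_a$ and $Ey=y$. Moreover $E^n\Pi y\in V_0$, and
$$y-E^n\Pi y=E^n(I-\Pi)y,\qquad (I-\Pi)y\in W.$$
Hence $\|(I-P_0)y\|_a\le\Theta\rho^n\|y\|_a$. ∎

The next lemma extracts an exponential factor from a whole sweep.

**Lemma 3.2.** *Let $M_0=I,\ M_1,\dots,\ M_J=e^DI$ be invertible linear maps of $W$ such that, for $1\le j\le J$,*
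$$M_jW_j=W_j,\qquad (M_j^{-1}M_{j-1}-I)W\subset W_j .\tag{3.1}$$
*Suppose that the forms $b_j(u,v)=a(M_j^{-1}u,M_jv)$ satisfy*
$$b_j(u,u)\ge\alpha_0\|u\|_a^2,\qquad |b_j(u,v)|\le\alpha_1\|u\|_a\|v\|_a\qquad\forall u,v\in W,$$
*with $\alpha_0>0$. Then $\rho\le(\alpha_1/\alpha_0)^Je^{-D}$.*

*Proof.* Put $R_j=M_j(I-P_j)M_j^{-1}$. By (3.1), $I-P_j=(I-P_j)M_j^{-1}M_{j-1}$ on $W$. Thus $M_j(I-P_j)=R_jM_{j-1}$, and
$$E=e^{-D}R_J\cdots R_1\quad\text{on }W .$$
We have $u-R_ju\in W_j$, and $b_j(R_ju,v)=0$ for all $v\in W_j$. Therefore
$$\alpha_0\|R_ju\|_a^2\le b_j(R_ju,R_ju)=b_j(R_ju,u)\le\alpha_1\|R_ju\|_a\|u\|_a ,$$
so $\|R_j\|\le\alpha_1/\alpha_0$. ∎

We shall mostly take $M_ju=I_h(e^{\psi_j}u)$, or $M_ju=e^{\psi_j}u$ for the continuous problem. In that case $M_jW=W$ and (3.1) hold under two conditions:

- each $\psi_j$ is constant on the elements that enter any one constraint;
- $\psi_j=\psi_{j-1}$ on $\Omega_j^c$.

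**Lemma 3.3.** *Let $D$ be the width (2.1). There are 1-Lipschitz functions $\psi_0\equiv0,\ \psi_1,\dots,\ \psi_J\equiv D$ such that $\psi_j=\psi_{j-1}$ on $X_j$.*

*Proof.* Put $\tilde\psi_0=0$ and
$$\tilde\psi_j(x)=\inf_{y\in X_j}\big(\tilde\psi_{j-1}(y)+\operatorname{dist}(y,x)\big).$$
These functions are 1-Lipschitz, $\tilde\psi_j=\tilde\psi_{j-1}$ on $X_j$, and $\tilde\psi_J\ge D$. Take $\psi_j=\min(\tilde\psi_j,D)$. ∎

The last lemma is the classical vector field form of Hardy's inequality.

**Lemma 3.4.** *Let $K$ be a bounded Lipschitz domain with outer normal $\mathbf n$, let $\phi\in C^1(\overline K)$, and let $X$ be a Lipschitz vector field. If $u\in H^1(K)$ and $(X\cdot\mathbf n)u^2\le0$ on $\partial K$, then*
$$\int_Ke^{2\phi}\,U_X\,u^2\le\int_Ke^{2\phi}|\nabla u|^2,\qquad U_X=2X\cdot\nabla\phi-|X|^2+\nabla\cdot X .$$

*Proof.* Expand $0\le\int_Ke^{2\phi}|\nabla u+uX|^2$ and integrate the term $e^{2\phi}X\cdot\nabla(u^2)$ by parts. ∎

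### 3.1 Smooth coefficients

In the rest of Section 3 we assume the following.

**(S)** The domain $\Omega$ is convex and $\nu=e^{2\sigma g}$, where $g\in C^2(\overline\Omega)$. The critical points of $g$ are nondegenerate and do not lie on $\partial\Omega$. The subdomains are fixed, overlap, and are resolved by all meshes considered.

Let $z_1,\dots,z_k$ be the interior local maxima of $g$, and let $l_i(u)$ be the mean of $u$ over the ball $B(z_i,\sigma^{-1/2})$. Put
$$D_g=D(|\nabla g|)>0 .$$
Constants may now depend on $g$, $\Omega$ and the subdomains, but not on $\sigma$ or $h$.

**Theorem 3.5.** *Assume (S). For every $\eta>0$ there are $\sigma_0,c_0>0$ such that*
$$\rho\le e^{-(D_g-\eta)\sigma}\qquad\text{whenever }\sigma\ge\sigma_0\text{ and }h\sigma\le c_0 .$$
*The same bound holds for the continuous problem.*

*Proof.* We may assume $\eta\le1/2$. We use Lemma 3.4 with $K=\Omega$ and $\phi=\sigma g$.

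*Step 1: a spectral gap on $W$.* We claim that, for large $\sigma$,
$$\int_\Omega\nu\,(\sigma+\sigma^2|\nabla g|^2)\,u^2\le C\|u\|_a^2\qquad\forall u\in W.\tag{3.2}$$
At a critical point that is not a maximum, $D^2g$ has a positive eigenvalue. We can therefore choose a smooth symmetric matrix field $A$, with $cI\le A\le I$, such that $\nabla\cdot(A\nabla g)=\operatorname{tr}(AD^2g)>0$ at all such points. For $X=\sigma A\nabla g$, the inequality $A^2\le A$ gives
$$U_X\ge c\sigma^2|\nabla g|^2+\sigma\,\nabla\cdot(A\nabla g).$$
By nondegeneracy, $|\nabla g|$ is at least a constant times the distance to the critical set. Hence, for a large fixed $C_1$ and large $\sigma$,
$$U_X\ge c(\sigma+\sigma^2|\nabla g|^2)\quad\text{outside the balls }B_i=B(z_i,C_1\sigma^{-1/2}).$$
On $B_i$ we have $U_X\ge-C\sigma$ and $\sigma^2|\nabla g|^2\le C\sigma$, and $\nu$ varies by a bounded factor. Since $l_i(u)=0$, Poincaré's inequality gives
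$$\sigma\int_{B_i}\nu u^2\le C\int_{B_i}\nu|\nabla u|^2 .$$
Together with Lemma 3.4, this proves (3.2).

*Step 2: the sharp constant.* Fix $\tau>0$. Let $\zeta=\min\{1,(2|\nabla g|/\tau-1)_+\}$ and $X=\sigma\zeta\nabla g$. This field vanishes where $|\nabla g|\le\tau/2$, so
$$|\nabla\cdot X|\le C_\tau\sigma|\nabla g|\le C_\tau\sigma^{-1/2}(\sigma+\sigma^2|\nabla g|^2).$$
Also $(2\zeta-\zeta^2)|\nabla g|^2\ge(|\nabla g|-\tau)_+^2$. Lemma 3.4 and (3.2) yield
$$\int_\Omega\nu\,\sigma^2(|\nabla g|-\tau)_+^2\,u^2\le(1+C_\tau\sigma^{-1/2})\|u\|_a^2\qquad\forall u\in W.\tag{3.3}$$

*Step 3: smooth weights.* Choose $0<r\le\tau$ with $r\|D^2g\|_\infty\le\tau$. Let $X_j$ be the closed $r$-neighbourhood of $\Omega_j^c$ in $\overline\Omega$. Let $D'$ be the width of these sets for the density $m=(|\nabla g|-2\tau)_+$.

We claim that $D'\to D_g$ as $\tau\to0$. Clearly $D'\le D_g$. For the converse, take the balls of radius $\sqrt\tau$ about the critical points. Outside them, $m\ge(1-C\sqrt\tau)|\nabla g|$. Given a path, treat the balls in turn and replace the part between the first entry and the last exit by a segment. Each new segment has length $O(\tau)$ for the density $|\nabla g|$. Moving the endpoints from $X_j$ to $\Omega_j^c$ costs $O(r)$. This proves the claim, and we fix $\tau$ so that $D'\ge D_g-\eta$.

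Take the functions given by Lemma 3.3 for $m$ and the sets $X_j$. Extend them to $\mathbb R^d$ by composing with the nearest point projection onto $\overline\Omega$, which is 1-Lipschitz, and mollify at radius $r$. We obtain smooth functions $w_j$, independent of $\sigma$ and $h$, such that
$$w_0=0,\qquad w_J=D',\qquad w_j=w_{j-1}\text{ on }\Omega_j^c,\qquad |\nabla w_j|\le(|\nabla g|-\tau)_+\text{ on }\overline\Omega .$$
They are constant near each critical point. For large $\sigma$ and small $h$, the weights $\psi_j=(1-\eta)\sigma w_j$ therefore give maps $M_j$ that satisfy (3.1).

*Step 4: the forms $b_j$.* Write $\psi=\psi_j$ and define $r_\pm(u)$ by
$$e^{\mp\psi}\nabla I_h(e^{\pm\psi}u)=\nabla u\pm u\nabla\psi+r_\pm(u).$$
On an element $T$ where $\psi$ is constant, $r_\pm(u)=0$. On any other element, $|\nabla g|\ge\tau/2$ if $h$ is small. Since $u$ is affine on $T$ and $h\sigma\le1$, the interpolation estimate gives
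$$|r_\pm(u)|\le Ch\big(\sigma^2\max_T|u|+\sigma|\nabla u|\big)\quad\text{on }T .$$
The coefficient varies by a bounded factor on $T$. An inverse estimate and (3.2) thus give
$$\|\nu^{1/2}r_\pm(u)\|_{L^2}\le Ch\sigma\|u\|_a .$$
For the continuous problem these terms are absent. Now
$$b_j(u,v)=\int_\Omega\nu\,\big(\nabla u-u\nabla\psi+r_-(u)\big)\cdot\big(\nabla v+v\nabla\psi+r_+(v)\big).$$
For large $\sigma$ and small $h\sigma$, (3.3) shows that
$$b_j(u,u)\ge\big(1-(1-\eta)^2(1+C\sigma^{-1/2})-Ch\sigma\big)\|u\|_a^2\ge\eta\|u\|_a^2$$
and $|b_j(u,v)|\le5\|u\|_a\|v\|_a$. Lemma 3.2 gives
$$\rho\le(5/\eta)^J\exp\big(-(1-\eta)\sigma D'\big),\qquad D'\ge D_g-\eta .$$
Since $\eta$ is arbitrary, the theorem follows. ∎

**Remark 1.** Put $\operatorname{osc}g=\max g-\min g$. The contrast is $e^{2\sigma\operatorname{osc}g}$, so the bound is a negative power of the contrast. By Lemma 3.1, $n=O(1+\sigma^{-1}\log(1/h))$ sweeps suffice to build the coarse space.

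The theorem also has a consequence for the classical method. The treatment of outlying eigenvalues below is standard [12]. What is new is that the remaining eigenvalues tend to one, which removes the usual logarithm of the contrast from the iteration count.

**Corollary 3.6.** *Assume (S) and fix a tolerance. Precondition the conjugate gradient method by the symmetrized multiplicative Schwarz method on $V_1,\dots,V_J$, without constraints or coarse space. For large $\sigma$ and small $h\sigma$, the relative energy error falls below the tolerance, in exact arithmetic, within*
$$1+(J+1)k\,(1+\operatorname{osc}g/D_g)$$
*steps.*

*Proof.* Let $\hat E$ be the error operator of one unconstrained sweep. The preconditioned operator is $I-\hat E^*\hat E$. The projections onto $V_j$ and $W_j$ differ by rank at most $k$. Hence $\hat E=E$ on a subspace of $W$ whose codimension in $V$ is at most $n_0=(J+1)k$. So all but at most $n_0$ eigenvalues lie in $[1-\rho^2,1]$.

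A fixed smooth partition of unity gives a splitting $u=\sum u_j$, $u_j\in V_j$, with $\sum\|u_j\|_a^2\le C(\nu_{\max}/\nu_{\min})\|u\|_a^2$. By the abstract multiplicative Schwarz theorem [25, Chapter 2], all eigenvalues are at least $ce^{-2\sigma\operatorname{osc}g}$.

Use the residual polynomial $(1-\lambda)^q\prod_i(1-\lambda/\lambda_i)$, where the $\lambda_i$ are the outliers. On the spectrum it is bounded by $Ce^{2\sigma n_0\operatorname{osc}g}\rho^{2q}$. For $q=\lfloor n_0\operatorname{osc}g/D_g\rfloor+1$, Theorem 3.5 with a small $\eta$ shows that this bound tends to zero. ∎

### 3.2 Optimality

**Theorem 3.7.** *Assume (S), and suppose that $g$ has no interior local maximum. Then, for the continuous problem,*
$$\lim_{\sigma\to\infty}\sigma^{-1}\log\rho=-D_g .$$

*Proof.* Here $W=H_0^1(\Omega)$, and only the lower bound remains to be shown. Fix $\eta>0$. Choose points $x_j$ in the interior of $\Omega_j^c$ and polygonal paths $\gamma_j\subset\Omega$ from $x_{j-1}$ to $x_j$ such that
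$$\sum_{j=2}^J\int_{\gamma_j}|\nabla g|\,ds\le D_g+\eta .$$
Take $r$ so small that $B_j=\overline B(x_j,r)\subset\Omega_j^c$ and that the closed $3r$-neighbourhoods of the paths lie in $\Omega$. Below, $C$ does not depend on $r$.

Let $p_j\in H_0^1(\Omega)$ be the equilibrium potential of $B_j$ for the form $a$. It equals one on $B_j$, solves the homogeneous equation outside $B_j$, and is a nonnegative supersolution in $\Omega$. In particular $(I-P_j)p_j=p_j$.

By the maximum principle, $I-P_j$ preserves order, and $p_{j-1}\ge\kappa_jp_j$ with $\kappa_j=\inf_{B_j}p_{j-1}$. It follows by induction that
$$Ep_1\ge\kappa_2\cdots\kappa_J\,p_J .\tag{3.4}$$

We estimate $\kappa_j$. The function $v=e^{\sigma g}p_{j-1}\ge0$ satisfies
$$-\Delta v+(\sigma^2|\nabla g|^2+\sigma\Delta g)v\ge0 .$$
For $x\in\gamma_j$, this gives $-\Delta v+\mu^2v\ge0$ in $B(x,3r)$, where $\mu=\sigma\max_{\overline B(x,3r)}|\nabla g|+C\sqrt\sigma$. Put $\lambda=\mu+(d-1)/r$. The function
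$$y\mapsto e^{-\lambda(|y-x|-r)}-e^{-2\lambda r}$$
is a subsolution for $-\Delta+\mu^2$ in $r<|y-x|<3r$. It is at most one on the inner sphere and vanishes on the outer sphere. Since $\lambda r\ge1$, comparison gives
$$\inf_{B(x,2r)}v\ge e^{-\mu r-d}\inf_{B(x,r)}v .$$
Apply this along $\gamma_j$ in steps of arc length $r$. For fixed $r$ and $\sigma\to\infty$, we obtain
$$\sigma^{-1}\log\kappa_j\ge g(x_{j-1})-g(x_j)-\int_{\gamma_j}|\nabla g|\,ds-Cr-o(1).\tag{3.5}$$

Comparison of $p_1$ with a cutoff function gives $\|p_1\|_a\le C_re^{\sigma(g(x_1)+Cr)}$. On the other hand, (3.2) and (3.4) give
$$\|Ep_1\|_a\ge c\,\|\nu^{1/2}Ep_1\|_{L^2(B_J)}\ge c_r\,e^{\sigma(g(x_J)-Cr)}\kappa_2\cdots\kappa_J .$$
The values of $g$ cancel when we insert (3.5). Hence $\liminf\sigma^{-1}\log\rho\ge-D_g-\eta-Cr$. Let $r\to0$ and then $\eta\to0$. ∎

**Theorem 3.8.** *Assume (S) and $k\ge1$. For levels $t_i<g(z_i)$, let $U_i$ be the component of $\{g>t_i\}$ that contains $z_i$. Suppose that the $U_i$ have disjoint closures contained in $\Omega$, and that no $U_i$ lies in a single subdomain.*

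*Replace $V_0$ by any subspace of dimension less than $k$, and use either $W_j$ or $V_j$ for the local solves. Then, for small $h$, the error operator of $q$ iterations has norm at least $1-Cq\,e^{-c\sigma}$.*

Given $g$, the hypothesis holds whenever the subdomains have sufficiently small diameter.

*Proof.* Each $U_i$ meets the interior of every $\Omega_j^c$. Choose a connected Lipschitz domain $U_i'\Subset U_i$ with the same property, and choose $\theta>0$ such that $g\ge t_i+3\theta$ on $U_i'$. Let $\bar v_i$ denote the mean of $v$ over $U_i'$. Since $\dim V_0<k$, there is a functional
$$\mathcal F(v)=\sum_{i=1}^k\beta_i\,e^{\sigma(t_i+3\theta)}\,\bar v_i,\qquad\sum_i\beta_i^2=1,$$
that vanishes on $V_0$. A function $v\in V_j$ vanishes on a fixed open subset of each $U_i'$. Friedrichs' inequality therefore gives $|\mathcal F(v)|\le C\|v\|_a$ on $V_j$.

Let $u_i$ interpolate the function that equals $\min\{1,(g-t_i)/\theta\}$ on $U_i$ and zero elsewhere. For small $h$,
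$$\mathcal F(u_i)=\beta_ie^{\sigma(t_i+3\theta)},\qquad\|u_i\|_a\le Ce^{\sigma(t_i+2\theta)} .$$
Thus $\|\mathcal F\|\ge ce^{\theta\sigma}$ on $V$.

Start from an error $e_0$ with $\|e_0\|_a=1$ and $\mathcal F(e_0)=\|\mathcal F\|$. Every correction has norm at most one. A local correction changes $\mathcal F$ by at most $C$, and a coarse correction does not change it. After $q$ iterations,
$$\|\mathcal F\|\,\|e_q\|_a\ge\mathcal F(e_q)\ge\|\mathcal F\|-CqJ .\qquad∎$$

## 4 The case of discontinuous coefficients

We drop (S), and constants no longer depend on the coefficient or the subdomains unless stated. Both theorems of this section use the following form of Lemma 3.2.

**Lemma 4.1.** *Let $M_0=I,\dots,M_J=e^DI$ be invertible maps of $W$ satisfying (3.1). Suppose that for each $j$ there is a piecewise constant function $\bar\psi$ on $\Omega$ such that*
$$\big\|\nu^{1/2}\big(e^{\mp\bar\psi}\nabla M_j^{\pm1}u-\nabla u\big)\big\|_{L^2}\le\tfrac15\|u\|_a\qquad\forall u\in W .$$
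*Then $\rho\le3^Je^{-D}$.*

*Proof.* The factors $e^{\bar\psi}$ and $e^{-\bar\psi}$ cancel in $b_j$. Hence
$$|b_j(u,v)-a(u,v)|\le\big(\tfrac25+\tfrac1{25}\big)\|u\|_a\|v\|_a ,$$
and we may take $\alpha_0=1/2$ and $\alpha_1=3/2$. ∎

### 4.1 Piecewise smooth coefficients

Let $\overline\Omega$ be partitioned into closed convex polytopes $K$, called cells, which the mesh resolves. Assume that on each cell
$$e^{2\phi_K}\le\nu\le\beta e^{2\phi_K},\qquad|D^2\phi_K|\le\Lambda,\qquad h\max\{|\nabla\phi_K|,\sqrt\Lambda\}\le1,\tag{4.1}$$
where $\phi_K\in C^2(K)$, $\beta\ge1$ and $\Lambda>0$. The functions $\phi_K$ on different cells are unrelated.

At a cell boundary the gradient has to be replaced by a projected gradient. With $\pi_K$ the nearest point projection onto $K$, put
$$X(x)=\Lambda\big(\pi_K(x+\Lambda^{-1}\nabla\phi_K(x))-x\big),\qquad s(x)=|X(x)|\qquad(x\in K).$$
Thus $s=|\nabla\phi_K|$ wherever $x+\Lambda^{-1}\nabla\phi_K(x)\in K$.

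Take a grid of cubes $Q$ of side $\Lambda^{-1/2}$. A set $G=Q\cap K$ of positive measure is a *flat patch* if $s^2\le6d\Lambda$ at one of its points. We impose one constraint for each flat patch,
$$l_G(u)=\int_Ge^{2\phi_K}u .$$
Finally, let $m=(s-9\sqrt{d\Lambda})_+$, taking the smallest value at points that belong to several cells.

**Theorem 4.2.** *Under (4.1), and with these constraints,*
$$\rho\le3^J\exp\big(-c\,D(m)\big),$$
*where $c>0$ depends only on $d$, $\beta$ and the mesh regularity.*

*Proof.* Fix a cell and write $\phi=\phi_K$. Since $K$ is convex, $X\cdot\mathbf n\le0$ on $\partial K$. The variational inequality for $\pi_K$ reads $(\nabla\phi-X)\cdot X\ge0$, and so $s\le|\nabla\phi|$. Moreover, $X$ is $3\Lambda$-Lipschitz. Consequently
$$U_X\ge s^2-3d\Lambda .$$
Outside the flat patches this is at least $(s^2+\Lambda)/4$. On the flat patches it is at least $(s^2+\Lambda)/4-4d\Lambda$.

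We use the following weighted Poincaré inequality [9]. On a bounded convex domain $G$ with a positive log-concave weight $\omega$,
$$\min_{t\in\mathbb R}\int_G\omega(u-t)^2\le\pi^{-2}\operatorname{diam}(G)^2\int_G\omega|\nabla u|^2 .$$
A flat patch is convex and has diameter at most $\sqrt{d/\Lambda}$. On it, $\phi$ differs from an affine function by at most $d/2$. Since $l_G(u)=0$ for $u\in W$, we get
$$\Lambda\int_Ge^{2\phi}u^2\le C\int_Ge^{2\phi}|\nabla u|^2 .$$
Applying Lemma 3.4 on each cell and summing, we obtain
$$\int_\Omega\nu\,(s^2+\Lambda)\,u^2\le C\|u\|_a^2\qquad\forall u\in W.\tag{4.2}$$
The jumps do not enter this estimate.

Let $\psi_j$ be $c$ times the functions of Lemma 3.3 for the density $m$ and the sets $\Omega_j^c$, where $c\le1$ is to be chosen. Put $M_ju=I_h(e^{\psi_j}u)$. On the elements of $K$ that meet a flat patch $G\subset K$,
$$s\le\sqrt{6d\Lambda}+3\sqrt{d\Lambda}+3\sqrt\Lambda\le9\sqrt{d\Lambda}.$$
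So $m=0$ on their union, which is connected, and $\psi_j$ is constant there. Hence (3.1) holds.

On each element $T$, let $\bar\psi$ be the value of $\psi_j$ at one vertex. Since $s$ varies by at most $3\sqrt\Lambda$ on $T$, we have $\max_Tm\le\min_Ts$. Therefore
$$|\psi_j(p)-\bar\psi|\le c\,h\min_Ts\le1$$
at every vertex $p$ of $T$. It follows that, on $T$,
$$\big|e^{\mp\bar\psi}\nabla M_j^{\pm1}u-\nabla u\big|=\Big|\sum_{p\in T}\big(e^{\pm(\psi_j(p)-\bar\psi)}-1\big)u(p)\nabla\varphi_p\Big|\le Cc\,\min_Ts\,\max_T|u| .$$
By (4.1), $\nu$ varies by a factor of at most $\beta e^2$ on $T$. An inverse estimate and (4.2) bound the weighted $L^2$ norm of the left side by $Cc\|u\|_a$. Choose $c$ with $Cc\le1/5$ and apply Lemma 4.1. ∎

**Corollary 4.3.** *Fix the cells and a family of overlapping subdomains. Let $\phi_K=\sigma g_K+b_K$ with fixed functions $g_K$ and arbitrary constants $b_K$, and let $\Lambda=\sigma\Lambda_0$. Then $s=\sigma s_0$ with $s_0$ independent of $\sigma$.*

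*Suppose that on each cell $s_0$ has finitely many zeros and is at least a constant times the distance to them. Then, for large $\sigma$ and all meshes satisfying (4.1), the number of constraints is bounded and $\rho\le e^{-c\sigma}$. The constants do not depend on $\sigma$, $h$ or the $b_K$.*

*Proof.* Every flat patch lies within $C\sigma^{-1/2}$ of a zero of $s_0$, so their number is bounded. Outside small fixed balls about the zeros, $m\ge c\sigma$ for large $\sigma$. Now (2.2) gives $D(m)\ge c\sigma$. ∎

**Remark 2.** The hypothesis holds if each $g_K$ is affine and has a unique maximizer $v$ in $K$. Indeed, $v$ is then the only zero of $s_0$, and $s_0=\Lambda_0|x-v|$ near it. This covers generic data whose logarithm is interpolated linearly.

### 4.2 Piecewise constant coefficients

Theorem 4.2 shows that jumps do no harm. We now measure what they gain.

Let $d\in\{2,3\}$. Let the cells form a conforming, shape regular, quasi-uniform coarse mesh of simplices, squares or cubes of size $H$, which the fine mesh refines. Let $\nu=\nu_K>0$ be an arbitrary constant on each cell, and let the subdomains be unions of cells. A *face* has dimension $d-1$, and we assume that every face contains a node in its relative interior. Put $\mathcal L=1+\log(H/h)$.

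The constraints are the values at the interior coarse vertices and, for each interior face, the mean of the nodal values in its relative interior.

A *block* is an open cell, an open face or, for $d=3$, an open edge, not contained in $\partial\Omega$. To each block $F$ we assign an *owner* $o(F)$, which is a cell of largest coefficient among those containing $F$. Two cells are *neighbours* if they share a block. The step between neighbours $K$ and $K'$ has length
$$\log\Big(1+\frac{c}{\mathcal L}\max\Big\{\frac{\nu_K}{\nu_{K'}},\frac{\nu_{K'}}{\nu_K}\Big\}^{1/2}\Big).\tag{4.3}$$
The distance between two cells is the least total length of a chain joining them. Let $X_j$ be the set of owners of the blocks that do not lie in $\Omega_j$, and let $D$ be the width (2.1) of these sets.

**Theorem 4.4.** *There is a constant $c>0$ in (4.3), depending only on the regularity of the two meshes, such that $\rho\le3^Je^{-D}$.*

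*Proof.* For a cell $F$, let $W_F=V\cap H_0^1(F)$. For a face or an edge $F$, let $W_F$ consist of the cellwise discrete harmonic functions in $W$ that vanish at all nodes of the cell boundaries outside $F$. Each constraint involves a single face or a single vertex. Hence
$$W=\bigoplus_FW_F,\qquad W_j=\bigoplus_{F\subset\Omega_j}W_F .$$
Write $u=\sum_Fu_F$ accordingly.

Let $F$ be a face or an edge of the cells $K$ and $K'$, which may coincide. The standard face and edge estimates ([4] for $d=2$, [25, Section 4.6] for $d=3$) give
$$|u_F|^2_{H^1(K)}\le C\mathcal L^2\big(|u|^2_{H^1(K')}+H^{-2}\|u\|^2_{L^2(K')}\big).$$
On a face of $K'$, the function $u\in W$ has zero nodal mean or vanishes. The trace and Poincaré inequalities therefore remove the last term:
$$|u_F|^2_{H^1(K)}\le C\mathcal L^2|u|^2_{H^1(K')} .\tag{4.4}$$

Take the functions $\psi_j$ of Lemma 3.3 on the set of cells, and put
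$$M_ju=\sum_Fe^{\psi_j(o(F))}u_F .$$
Then (3.1) holds by the definition of $X_j$. On a cell $K$, let $\bar\psi=\psi_j(K)$. There
$$e^{\mp\bar\psi}M_j^{\pm1}u-u=\sum_{F\subset\partial K}\big(e^{\pm(\psi_j(o(F))-\psi_j(K))}-1\big)u_F .$$
By (4.3), each factor in parentheses has modulus at most $c\mathcal L^{-1}(\nu_{o(F)}/\nu_K)^{1/2}$. Using (4.4) with $K'=o(F)$, we find
$$\nu_K\big|e^{\mp\bar\psi}M_j^{\pm1}u-u\big|^2_{H^1(K)}\le Cc^2\sum_{F\subset\partial K}\nu_{o(F)}|u|^2_{H^1(o(F))} .$$
After summation over $K$, each cell appears on the right a bounded number of times. The sum is thus at most $Cc^2\|u\|_a^2$, and Lemma 4.1 applies for small $c$. ∎

## 5 Examples

We close with four examples that can be evaluated analytically. No numerical experiments are reported.

**Two strips.** Let $\Omega=(0,1)^2$, $g=x_1$, $\Omega_1=\{x_1<b\}$ and $\Omega_2=\{x_1>a\}$, with $0<a<b<1$. Then $D_g=b-a$. For the continuous problem, substitute $v=e^{\sigma x_1}u$ and separate variables. The nonzero singular values of $E$ are
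$$\Big(\frac{\sinh\mu_ia\ \sinh\mu_i(1-b)}{\sinh\mu_ib\ \sinh\mu_i(1-a)}\Big)^{1/2},\qquad\mu_i=\sqrt{\sigma^2+\pi^2i^2},\quad i\ge1 .$$
They behave like $e^{-(b-a)\mu_i}$, in agreement with Theorem 3.7. In this example no coarse space of dimension $o(\sigma)$ improves the exponent.

**The planar checkerboard.** Let the red and black coefficients have ratio $\epsilon=\nu_R/\nu_B<1$. Take one subdomain for each black cell, consisting of that cell and its red neighbours. A bounded number of colours suffices.

Such a subdomain contains every block owned by one of its cells. So a chain that meets all the $X_j$ has at least two steps, and each step crosses a jump. Theorem 4.4 gives
$$\rho\le C\epsilon\,(1+\log(H/h))^2,$$
which is the order found in [21] for the Dirichlet–Neumann algorithm. In a three-dimensional checkerboard, black cells that share an edge are neighbours without a jump, and Theorem 4.4 gives no gain from $\epsilon$.

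**Smooth log-normal coefficients.** Let $g$ be a stationary Gaussian field with smooth realizations whose gradient and Hessian have a nondegenerate joint law. Almost surely, its critical points are nondegenerate and avoid $\partial\Omega$ [1, Chapter 11]. On a convex domain with fixed overlapping subdomains, Theorem 3.5 and Corollary 3.6 therefore apply to almost every realization of $e^{2\sigma g}$. The constants depend on the realization.

**Independent values.** In the setting of Section 4.2, let $\nu_K=e^{2\sigma\xi_K}$, where the $\xi_K$ are independent and have densities bounded by $b$. Suppose that there are $N$ cells, each with at most $z$ neighbours. For large $N$, one expects some neighbours to have nearly equal coefficients, so a bound in terms of the worst ratio gives nothing.

**Corollary 5.1.** *Let $q\ge1$. Suppose that for each cell $K$, some subdomain contains all cells within $q$ steps of $K$. Then, for $0<\delta<1$, with probability at least $1-\delta$,*
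$$\rho\le3^J\big(C\mathcal L\,e^{-t\sigma}\big)^q\quad\text{for all }\sigma>0,\qquad t=\frac{(\delta/N)^{1/q}}{2ebz}.$$
*If $q\ge\log(N/\delta)$, then $t\ge1/(2e^2bz)$, independently of $N$.*

*Proof.* Consider a chain that starts at $K$ and meets every $X_j$. The subdomain associated with $K$ contains all blocks of the cells within $q-1$ steps of $K$. The chain must therefore reach a cell at least $q$ steps away. Erasing loops and truncating gives a self-avoiding chain $K_0,\dots,K_q$. By (4.3), its length is at least
$$\sigma\sum_{i=1}^q|\xi_{K_i}-\xi_{K_{i-1}}|-q\log(\mathcal L/c).$$
For a fixed self-avoiding chain, the $q$ increments have joint density at most $b^q$. The sum is thus at most $tq$ with probability at most $(2btq)^q/q!\le(2ebt)^q$. There are at most $Nz^q$ such chains. A union bound and Theorem 4.4 complete the proof. ∎

## References

[1] R. J. Adler and J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

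[2] S. Agmon. *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*. Princeton University Press, 1982.

[3] R. Altmann, P. Henning and D. Peterseim. Quantitative Anderson localization of Schrödinger eigenstates under disorder potentials. *Math. Models Methods Appl. Sci.* 30, 2020.

[4] J. H. Bramble, J. E. Pasciak and A. H. Schatz. The construction of preconditioners for elliptic problems by substructuring I. *Math. Comp.* 47, 1986.

[5] J. M. Combes and L. Thomas. Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 1973.

[6] C. R. Dohrmann. A preconditioner for substructuring based on constrained energy minimization. *SIAM J. Sci. Comput.* 25, 2003.

[7] M. Dryja, M. Sarkis and O. B. Widlund. Multilevel Schwarz methods for elliptic problems with discontinuous coefficients in three dimensions. *Numer. Math.* 72, 1996.

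[8] G. Earle and B. Van Koten. Aggregation methods for computing steady-states in statistical physics. arXiv:2209.11164.

[9] V. Ferone, C. Nitsch and C. Trombetti. A remark on optimal weighted Poincaré inequalities for convex domains. *Rend. Lincei Mat. Appl.* 23, 2012.

[10] J. Galvis and Y. Efendiev. Domain decomposition preconditioners for multiscale flows in high-contrast media. *Multiscale Model. Simul.* 8, 2010.

[11] M. J. Gander and O. Dubois. Optimized Schwarz methods for a diffusion problem with discontinuous coefficient. *Numer. Algorithms* 69, 2015.

[12] I. G. Graham and M. J. Hagger. Unstructured additive Schwarz–conjugate gradient method for elliptic problems with highly discontinuous coefficients. *SIAM J. Sci. Comput.* 20, 1999.

[13] I. G. Graham, P. O. Lechner and R. Scheichl. Domain decomposition for multiscale PDEs. *Numer. Math.* 106, 2007.

[14] B. Helffer and J. Sjöstrand. Puits multiples en mécanique semi-classique IV: étude du complexe de Witten. *Comm. Partial Differential Equations* 10, 1985.

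[15] R. Kornhuber, D. Peterseim and H. Yserentant. An analysis of a class of variational multiscale methods based on subspace decomposition. *Math. Comp.* 87, 2018.

[16] J. R. Koury, D. F. McAllister and W. J. Stewart. Iterative methods for computing stationary distributions of nearly completely decomposable Markov chains. *SIAM J. Algebraic Discrete Methods* 5, 1984.

[17] Q. Liang, C. Ma, Z. Wu and X. Xu. A Dirichlet–Neumann preconditioner for finite element discretizations of elliptic problems with highly discontinuous coefficients. arXiv:2612.22366.

[18] Y. Liu and X. Xu. A Robin-type domain decomposition method with red-black partition. *SIAM J. Numer. Anal.* 52, 2014.

[19] A. Målqvist and D. Peterseim. Localization of elliptic multiscale problems. *Math. Comp.* 83, 2014.

[20] T. P. Mathew. Uniform convergence of the Schwarz alternating method for solving singularly perturbed advection-diffusion equations. *SIAM J. Numer. Anal.* 35, 1998.

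[21] X. Na and X. Xu. Domain decomposition methods for elliptic problems with high contrast coefficients revisited. arXiv:2212.12216.

[22] B. Simon. Semiclassical analysis of low lying eigenvalues II: tunneling. *Ann. of Math.* 120, 1984.

[23] N. Spillane, V. Dolean, P. Hauret, F. Nataf, C. Pechstein and R. Scheichl. Abstract robust coarse spaces for systems of PDEs via generalized eigenproblems in the overlaps. *Numer. Math.* 126, 2014.

[24] A. Strehlow, C. Ma and R. Scheichl. Fast-convergent two-level restricted additive Schwarz methods based on optimal local approximation spaces. arXiv:2408.16282.

[25] A. Toselli and O. Widlund. *Domain Decomposition Methods: Algorithms and Theory*. Springer, 2005.

[26] E. Witten. Supersymmetry and Morse theory. *J. Differential Geom.* 17, 1982.
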